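# A Short Primal Proof of the Rate Estimates for Dual Subgradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the dual subgradient method with a constant stepsize for a convex constrained problem with a finite optimal value. We assume that the Slater condition holds, that the Lagrangian subproblems have solutions, and that the generated subgradients are bounded. In this setting, Nedić and Ozdaglar proved that the constraint violation of the averaged primal iterates is of order $1/k$, and they bounded the cost of these averages from above and below. Their proof invokes the strong duality theorem and bounds the multipliers through a separate analysis of their distance to a dual optimal solution.

We show that both steps can be removed, because the two cost estimates already force the multipliers to be bounded. It suffices to apply them to the average of the iterates generated since the multiplier last lay in a certain ball. The resulting proof is self-contained and uses no dual optimal solution. It gives all three estimates at full strength, with a feasibility constant that is never larger than the original one.

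**Keywords:** dual subgradient method, primal averaging, Slater condition, bounded multipliers, convergence rate.

## 1 Introduction

A subgradient method applied to a Lagrangian dual computes a primal vector at every iteration. These vectors need not be close to feasible, but their averages can be good approximate solutions. Averaging for this purpose appears in Shor [9], and its asymptotic behavior for convex programs was studied by Larsson, Patriksson, and Strömberg [4].

Nedić and Ozdaglar [5] obtained estimates that hold at every iteration for a constant stepsize. Their main result, Proposition 2 of [5], assumes the Slater condition and bounded subgradients. It bounds the constraint violation of the $k$th average by an explicit multiple of $1/k$, and it bounds the cost of this average on both sides. The central difficulty is to bound the multipliers $\mu_k$ uniformly in $k$. In [5], strong duality supplies a dual optimal solution $\mu^*$, and the subgradient inequality gives a recursion for $\|\mu_k-\mu^*\|^2$. A two-case induction then combines this recursion with a bound on the dual level sets. The upper bound on the cost is derived separately, from a recursion for $\|\mu_k\|^2$.

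The shorter analyses that we know of prove different statements. Neely [6] and Dubois-Taine *et al.* [2] assume that $\mu^*$ exists instead of assuming the Slater condition. Their multiplier bounds grow like $\sqrt{k}$ for a fixed stepsize, so they do not give the rate $1/k$. Yu and Neely [11] obtain a uniform bound, but they need a strongly convex cost, Lipschitz constraints, and a sufficiently small stepsize.

Our argument is closest to Section III.B of [6] and Lemma 6 of [11]. From these papers we take the idea of comparing an upper and a lower cost estimate to obtain a quadratic inequality for $\|\mu_k\|$. Both make the comparison over the whole run, and both derive the lower estimate from $\mu^*$. We make it over a final segment of the run, on which the Slater condition cancels the error responsible for the $\sqrt{k}$ growth. We derive the lower estimate by taking a convex combination with the Slater vector, a classical device from exact penalties and error bounds (Zangwill [12], Robinson [8]). Time intervals on which the multipliers are large have also been used to bound them in online learning, for other algorithms and with other constants; see Neely and Yu [7] and Bernasconi, Castiglioni, and Celli [1].

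The contribution of this paper is the combination of these ideas, which under the assumptions of [5] gives the following:

- A proof of Proposition 2 of [5] in which the multiplier bound follows in a few lines from the estimates needed anyway for the primal averages. The strong duality theorem, the subgradient inequality, and the recursion for $\|\mu_k-\mu^*\|^2$ with its induction are no longer needed.

- A slightly better multiplier bound. The constant of [5] has the form $2\rho+M$, and we obtain $\rho+\sqrt{\rho^2+M^2}$.

Section 2 states the problem and draws two inequalities from the Slater condition. Section 3 describes the method and bounds the multipliers. Section 4 deduces the main result, and Section 5 contains closing remarks.

## 2 Primal and Dual Problems

In this section, we fix the notation and record the two consequences of the Slater condition that the proof uses.

### 2.1 Notation and Terminology

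We write $u'v$ for the inner product and $\|u\|$ for the Euclidean norm. Vector inequalities are componentwise, and $u^+$ is the vector with components $\max\{u_j,0\}$. Thus $u\le u^+$ and $\|u^+\|\le\|u\|$.

The *primal problem* is

$$\text{minimize } f(x)\qquad\text{subject to } g(x)\le 0,\quad x\in X,$$

where $X\subset\mathbb{R}^n$ is convex, $g=(g_1,\dots,g_m)'$, and $f,g_1,\dots,g_m$ are real-valued convex functions on $X$. Its optimal value $f^*$ is *assumed to be finite* throughout. The dual function and the dual optimal value are

$$q(\mu)=\inf_{x\in X}\{f(x)+\mu'g(x)\},\qquad q^*=\sup_{\mu\ge0}q(\mu).$$

If $\mu\ge0$ and $x$ is feasible, then $q(\mu)\le f(x)+\mu'g(x)\le f(x)$. Hence

$$q(\mu)\le q^*\le f^*\qquad\text{for all }\mu\ge0. \tag{1}$$

### 2.2 Slater Condition and Its Consequences

**Assumption 1** *(Slater Condition)* Some vector $\bar x\in X$ satisfies $g_j(\bar x)<0$ for $j=1,\dots,m$.

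The requirement $\bar x\in X$ is not displayed in Assumption 1 of [5], but it is used in the proof of Lemma 1 there. We set

$$\gamma=\min_{1\le j\le m}\{-g_j(\bar x)\}>0,\qquad \rho=\frac{f(\bar x)-f^*}{\gamma}\ge0. \tag{2}$$

The next lemma says that large multipliers have low dual values, and that a cost below $f^*$ requires a proportional constraint violation. Part (a) is the inequality behind the multiplier bounds of Uzawa [10] and of [5]. Part (b) is the exact penalty argument mentioned in the introduction.

**Lemma 1** Under Assumption 1, we have:

(a) $q(\mu)\le f^*-\gamma\,(\|\mu\|-\rho)$ for all $\mu\ge0$.

(b) $f(x)\ge f^*-\rho\,\|g(x)^+\|$ for all $x\in X$.

**Proof.** (a) Since $\mu\ge0$, we have $\sum_j\mu_j\ge\|\mu\|$. Therefore

$$q(\mu)\le f(\bar x)+\mu'g(\bar x)\le f(\bar x)-\gamma\|\mu\|=f^*-\gamma\,(\|\mu\|-\rho).$$

(b) Let $v=\|g(x)^+\|$ and $z=(\gamma x+v\bar x)/(\gamma+v)\in X$. Since $g_j(x)\le v$ and $g_j(\bar x)\le-\gamma$, convexity gives $g_j(z)\le0$ for every $j$. Thus $z$ is feasible, and

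$$(\gamma+v)f^*\le(\gamma+v)f(z)\le\gamma f(x)+vf(\bar x).$$

Dividing by $\gamma$ and rearranging gives $f(x)\ge f^*-\rho v$. ■

## 3 Subgradient Method

Given $\mu_0\ge0$ and a stepsize $\alpha>0$, the method computes

$$x_k\in\operatorname*{argmin}_{x\in X}\{f(x)+\mu_k'g(x)\},\qquad \mu_{k+1}=[\mu_k+\alpha g(x_k)]^+\qquad\text{for }k\ge0. \tag{3}$$

As in [5], we assume that these minima are attained and that the vectors $g(x_k)$, which are the dual subgradients, are bounded.

**Assumption 2** *(Bounded Subgradients)* For some $L>0$, we have $\|g(x_k)\|\le L$ for all $k\ge0$.

### 3.1 Basic Relations

We first estimate the constraint violation and the cost of an average of consecutive iterates. The computation is that of Proposition 1(a) and (b) in [5]. Here we allow any starting index, and we retain the term $-\|\mu_k\|^2$.

**Lemma 2** *(Averages over a Segment)* Let Assumption 2 hold. For integers $0\le s<k$, let

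$$y=\frac1{k-s}\sum_{i=s}^{k-1}x_i,\qquad \tau=(k-s)\alpha.$$

Then $y\in X$, and

$$\|g(y)^+\|\le\frac{\|\mu_k\|}{\tau}, \tag{4}$$

$$f(y)\le\max_{s\le i<k}q(\mu_i)+\frac{\alpha L^2}{2}+\frac{\|\mu_s\|^2-\|\mu_k\|^2}{2\tau}. \tag{5}$$

**Proof.** The vector $y$ lies in $X$ because $X$ is convex. By Eq. (3), we have $\alpha g(x_i)\le\mu_{i+1}-\mu_i$. Summing over $s\le i<k$ and using the convexity of each $g_j$, we get

$$\tau g(y)\le\mu_k-\mu_s\le\mu_k.$$

Since $\mu_k\ge0$, it follows that $0\le\tau g(y)^+\le\mu_k$, which gives Eq. (4).

Next, we have $\|\mu_{i+1}\|^2\le\|\mu_i+\alpha g(x_i)\|^2\le\|\mu_i\|^2+2\alpha\mu_i'g(x_i)+\alpha^2L^2$. Substituting $\mu_i'g(x_i)=q(\mu_i)-f(x_i)$ yields

$$f(x_i)\le q(\mu_i)+\frac{\alpha L^2}{2}+\frac{\|\mu_i\|^2-\|\mu_{i+1}\|^2}{2\alpha}.$$

Averaging over $s\le i<k$ and using the convexity of $f$ gives Eq. (5). ■

### 3.2 Bounded Multipliers

The next lemma is the key step. While the multipliers are large, their dual values are low enough to absorb the term $\alpha L^2/2$ in Eq. (5). Growth of the multiplier then pushes the cost of $y$ below $f^*$ by an amount quadratic in $\|\mu_k\|$. Lemma 1(b) and Eq. (4) allow only a linear amount.

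**Lemma 3** *(Bounded Multipliers)* Let Assumptions 1 and 2 hold, and define

$$M=\max\left\{\|\mu_0\|,\ \rho+\frac{\alpha L^2}{2\gamma}+\alpha L\right\},\qquad B=\rho+\sqrt{\rho^2+M^2}. \tag{6}$$

Then $\|\mu_k\|\le B$ for all $k\ge0$.

**Proof.** Suppose that $\|\mu_k\|>M$, since otherwise there is nothing to prove. Let $s$ be the largest index below $k$ with $\|\mu_s\|\le M$. Such an index exists because $\|\mu_0\|\le M$.

For $s\le i<k$, we have $M<\|\mu_{i+1}\|\le\|\mu_i\|+\alpha L$, and hence $\|\mu_i\|-\rho>\alpha L^2/(2\gamma)$. By Lemma 1(a),

$$q(\mu_i)+\frac{\alpha L^2}{2}\le f^*\qquad\text{for }s\le i<k.$$

Let $y$ and $\tau$ be as in Lemma 2. Using Lemma 1(b) and Eq. (4) on the left, and Eq. (5) on the right, we obtain

$$f^*-\frac{\rho\,\|\mu_k\|}{\tau}\ \le\ f(y)\ \le\ f^*+\frac{M^2-\|\mu_k\|^2}{2\tau}.$$

Both $f^*$ and $\tau$ cancel, leaving $\|\mu_k\|^2-2\rho\|\mu_k\|\le M^2$. Thus $(\|\mu_k\|-\rho)^2\le\rho^2+M^2$, and so $\|\mu_k\|\le B$. ■

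## 4 Approximate Primal Solutions

We now turn to the running averages

$$\hat x_k=\frac1k\sum_{i=0}^{k-1}x_i\qquad\text{for }k\ge1.$$

The feasibility constant in [5] is

$$B^*=\frac2\gamma\,(f(\bar x)-q^*)+\max\left\{\|\mu_0\|,\ \frac1\gamma\,(f(\bar x)-q^*)+\frac{\alpha L^2}{2\gamma}+\alpha L\right\}.$$

The following proposition contains Proposition 2 of [5], which consists of part (b) and the outer inequalities in parts (a) and (c).

**Proposition 1** Let $f^*$ be finite, let $\{x_k\}$ and $\{\mu_k\}$ satisfy Eq. (3), and let Assumptions 1 and 2 hold. Let $\gamma$, $\rho$, and $B$ be given by Eqs. (2) and (6). Then, for every $k\ge1$:

(a) The constraint violation satisfies

$$\|g(\hat x_k)^+\|\le\frac{B}{k\alpha}\le\frac{B^*}{k\alpha}.$$

(b) The cost is bounded above by

$$f(\hat x_k)\le f^*+\frac{\|\mu_0\|^2}{2k\alpha}+\frac{\alpha L^2}{2}.$$

(c) The cost is bounded below by

$$f(\hat x_k)\ge f^*-\rho\,\|g(\hat x_k)^+\|\ge f^*-\frac1\gamma\,(f(\bar x)-q^*)\,\|g(\hat x_k)^+\|.$$

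**Proof.** By Eq. (1), we have $\rho\le(f(\bar x)-q^*)/\gamma$, and therefore $B\le2\rho+M\le B^*$. Part (a) now follows from Eq. (4) with $s=0$ and Lemma 3. Part (b) follows from Eq. (5) with $s=0$ and Eq. (1). Part (c) follows from Lemma 1(b) with $x=\hat x_k$. ■

The constant $B$ is strictly smaller than $B^*$ whenever $\rho>0$. For $\mu_0=0$ and fixed $L$, it tends to $(1+\sqrt2)\rho$ as $\alpha\to0$, while $B^*\ge3\rho$. Moreover, $B$ is nondecreasing in $\rho$. By Eq. (1), the estimates therefore remain valid when $\rho$ is replaced by the computable quantity $(f(\bar x)-q(\mu_i))/\gamma$ for any $i$. This recovers the practical bounds in Section 4.2 of [5].

The proof has not used the equality $f^*=q^*$, and for compact problems it even implies this equality. By Eq. (5) with $s=0$ and parts (a) and (c),

$$f^*-\frac{\rho B}{k\alpha}\le f(\hat x_k)\le q^*+\frac{\|\mu_0\|^2}{2k\alpha}+\frac{\alpha L^2}{2}.$$

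Letting $k\to\infty$ gives $f^*-q^*\le\alpha L^2/2$. If $X$ is compact and $f$ and $g$ are continuous on $X$, then the minima in Eq. (3) are attained and one value of $L$ works for every $\alpha$. In that case $f^*=q^*$. Deriving a duality theorem from an algorithm in this way is in the spirit of the proof of the minimax theorem by Freund and Schapire [3].

## 5 Conclusions

We have reproved the main estimates of Nedić and Ozdaglar for the constant stepsize dual subgradient method, under the Slater condition and bounded subgradients. The proof rests on two direct consequences of the Slater condition and on two telescoping sums. Applied to the whole run, these relations give the estimates for the primal averages. Applied to the segment that follows the multiplier's last visit to a ball, they give the multiplier bound.

We have treated only the method that projects on the nonnegative orthant. The modified method in Section 5 of [5], which projects on a bounded set, is a separate result that we do not address. We also do not claim that the constant $B$ is the best possible.
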